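# SINGULAR SETS AND THE ATTAINABILITY OF THE OPTIMAL KERNEL RISK

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least mean integrated squared error $J_n$ of a kernel estimator is achieved by a kernel that depends on the unknown density. We ask how the ability of an estimator to match $J_n$ depends on the compact set $E$ where the density is singular. The densities considered are bounded, have some positive Sobolev smoothness, and are smooth off $E$ with natural bounds on their derivatives. Errors of order $n^{\gamma-1}$, with $\gamma$ arbitrarily small, are disregarded. Suppose the $\delta$-neighborhood of $E$ has measure $o(1/\log\log(1/\delta))$. For estimators that know $E$ and the bound on the density, the best worst-case efficiency relative to $J_n$, truncated at one, is determined exactly. It is the constant in an uncertainty principle for the neighborhoods of $E$. If their measure is $O(1/\log(1/\delta))$, full efficiency is possible precisely when their additive energy is $o(1/\log^3(1/\delta))$. If their measure is $o(1/\log(1/\delta))$, one estimator, knowing neither $E$ nor the bound, does as well as the optimal kernel with any fixed multiple of the sample size. For some countable sets $E$ the efficiency is zero.

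*Key words and phrases:* Optimal kernel, mean integrated squared error, oracle inequality, singular set, uncertainty principle, additive energy.

## 1. Introduction and theorem statements

Let $X_1,\dots,X_n$ be a random sample from a square integrable density $f$. Write $\hat u(\xi)=\int e^{2\pi i\xi x}u(x)\,dx$ and $\operatorname{MISE}(f_n)=\mathbb E\|f_n-f\|^2$, with $\|\cdot\|$ the $L^2$ norm. Among kernel estimators $n^{-1}\sum_j\kappa_n(x-X_j)$, Watson and Leadbetter (1963) found the least MISE to be

$$J_n=\int\frac{|\hat f|^2(1-|\hat f|^2)}{1+(n-1)|\hat f|^2}\,d\xi .$$

The minimizing kernel depends on $|\hat f|$. Cline (1990) showed, for a broad class of densities, that two singularities of leading order make $|\hat f|$ oscillate so that no fixed kernel shape reaches $J_n$. He doubted that a practical estimator could reach it. We ask how large the singular set may be before $J_n$ is beyond *every* estimator, and how much is then lost.

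Earlier results either restrict the competing kernels or lose a logarithm. Stone (1984) matches the best bandwidth for one shape. Rigollet (2006), Dalelane (2005) and Efromovich (2008) match kernels whose transforms are monotone or constant on blocks, and such kernels cannot in general follow the oscillations. Bernacchia and Pigolotti (2011) propose a plug-in form of the optimal kernel. Thresholding the empirical characteristic function follows arbitrary oscillations at a logarithmic cost (Ammous *et al.* (2023)), and Donoho and Johnstone (1994) showed that this cost is unavoidable in the unrestricted Gaussian sequence model. We know of no earlier result relating the cost to the singular set.

For a nonempty compact set $E$, let $E_\delta$ be its closed $\delta$-neighborhood, and let $|\cdot|$ denote Lebesgue measure.

DEFINITION 1. A density $f\le B$ belongs to $\mathscr S(E,B)$ if

(i) $f$ is infinitely differentiable off $E$, and $\int_{\mathbb R\setminus E_\delta}|f^{(j)}|^2=O(\delta^{-2j})$ as $\delta\downarrow0$, for each $j$;

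(ii) $\int|\xi|^{2s}|\hat f(\xi)|^2d\xi<\infty$ for some $s>0$.

Jumps and cusps are allowed. We measure efficiency by

$$e(f_n,f)=\inf_{\gamma>0}\ \liminf_{n\to\infty}\frac{J_n+n^{\gamma-1}}{\operatorname{MISE}(f_n)} .$$

This is simply $\liminf J_n/\operatorname{MISE}(f_n)$ whenever $nJ_n$ grows at least like a power of $n$, as it does in Cline's class. Put $N(u)=\int|\hat u|^2/(1+|\hat u|^2)\,d\xi$. Direct subtraction gives

$$0\le N(\sqrt n f)-nJ_n\le\|f\|^2. \tag{1.1}$$

DEFINITION 2. For $0<|S|<\infty$, let $L^2(S)$ be the complex square integrable functions vanishing off $S$. Define

$$\lambda(S,\tau)=\inf\{N(b)/\tau:\ b\in L^2(S),\ \|b\|^2=\tau\},\qquad 
\lambda_*(E,B)=\liminf_{\delta\downarrow0}\lambda\big(E_\delta,\,B\log(1/\delta)\big).$$

Thus $\lambda(S,\tau)$ is small when a function supported on $S$ can have a concentrated transform. As $t>0$ grows, $N(tb)$ increases and $N(tb)/t^2$ decreases. Hence $\lambda(S,\tau)$ is nonincreasing in $\tau$, while $\tau\lambda(S,\tau)$ is nondecreasing, and

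$$N(b)\ge\lambda(S,\tau)\min(\|b\|^2,\tau),\qquad b\in L^2(S). \tag{1.2}$$

Dilation and the bound $|\hat b|^2\le|S|\,\|b\|^2$ give

$$\lambda(aS,\tau/a)=\lambda(S,\tau),\qquad (1+\tau|S|)^{-1}\le\lambda(S,\tau)\le 1. \tag{1.3}$$

THEOREM 1.1. *Let $E$ be compact with measure zero, let $B>0$, and let $\lambda_*=\lambda_*(E,B)$.*

(i) *If $|E_\delta|\log\log(1/\delta)\to0$, there is an estimator, depending on $E$ and $B$, with $e(f_n,f)\ge\lambda_*$ for every $f\in\mathscr S(E,B)$.*

(ii) *If $\lambda_*<\lambda\le1$, then for every estimator there are $f\in\mathscr S(E,B)$ and $\gamma>0$ such that*

$$\operatorname{MISE}(f_n)\ge J_n/\lambda+n^{\gamma-1}\quad\text{for infinitely many }n.$$

*In particular $e(f_n,f)\le\lambda$. The density may be taken to have compact support and any prescribed finite number of continuous derivatives.*

The formula has the following explanation. A wave $n^{-1/2}b(x)e^{2\pi i\omega x}$ carried by $E_\delta$, with unknown frequency of order $1/\delta$, cannot be found until $\|b\|^2$ reaches $B\log(1/\delta)$. An estimator therefore loses its whole energy, whereas the optimal kernel knows $\omega$ and loses only $N(b)/n$. The substance of part (i) is that no arrangement of polynomially many waves is worse than one wave, although waves on an irregular set can interact at very distant frequencies.

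The critical size of $E$ is measured by

$$m(E)=\limsup_{\delta\downarrow0}|E_\delta|\log(1/\delta).$$

THEOREM 1.2. *There is one estimator, depending on neither $E$ nor $B$, with the following properties for all $f\in\mathscr S(E,B)$ and $\gamma>0$. If $m(E)<\infty$, then $\operatorname{MISE}(f_n)=O(J_n+n^{\gamma-1})$. If $m(E)=0$, then for every positive integer $K$,*

$$\limsup_{n\to\infty}\frac{\operatorname{MISE}(f_n)}{J_{Kn}+n^{\gamma-1}}\le1 .$$

At the critical size, full efficiency depends on the *additive energy* $\mathcal A(S)=\|1_S*1_S\|^2$.

COROLLARY 1.1. *Suppose $m(E)<\infty$. Then $\lambda_*(E,B)\ge(1+Bm(E))^{-1}$. An estimator with $e(f_n,f)\ge1$ throughout $\mathscr S(E,B)$ exists if and only if*

$$\mathcal A(E_\delta)\log^3(1/\delta)\to0\quad\text{as }\delta\downarrow0. \tag{1.4}$$

Section 2 gives examples. Section 3 contains the lemmas, chiefly a decomposition of a function into clusters of waves, and Section 4 proves the three results.

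## 2. Comments and examples

### 2.1 *Size of the singular set*

Every set of upper Minkowski dimension less than one has $m(E)=0$. If in addition $J_n$ varies regularly with exponent in $(-1,0)$, Theorem 1.2 gives $\operatorname{MISE}(f_n)=o(J_n)$. This covers Cline's bounded gamma mixtures and convolutions of uniform densities.

To cross the threshold, take $E=\{0\}\cup\{(\log j)^{-a}:j\ge2\}$. Then $E_\delta$ is an interval of length asymptotic to $\log^{-a}(1/\delta)$, together with a set of measure $O(\log^{-a-1}(1/\delta))$. When $a=1$, the part of $b$ on the latter set has $L^1$ norm $o(1)$, and by (3.2) below it does not affect $\lambda_*$. Using (1.3) and the limit (2.1) below, we obtain

$$\lambda_*(E,B)=\begin{cases}1,&a>1,\\ \lambda([0,1],B)\in(0,1),&a=1,\\ 0,&0<a<1.\end{cases}$$

So a convergent sequence of singularities, at known locations, can keep every estimator from attaining even the order of $J_n$ on the whole class.

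The middle case satisfies

$$\lambda([0,1],B)\sim\frac{\log B}{\pi B},\qquad B\to\infty. \tag{2.1}$$

Indeed, by Fuchs (1964), the least fraction of its energy that the transform of $b\in L^2[0,1]$ can leave outside an interval of length $t$ is $e^{-(\pi+o(1))t}$ as $t\to\infty$. Taking $t=(1+\varepsilon)\pi^{-1}\log B$ gives a function with $\|b\|^2=B$ and $N(b)\le t+1$. Conversely, Abreu and Speckbacher (2026, Theorem 1.1) show that no set of measure $t$ does better than an interval. The set $\{|\hat b|^2>A\}$ has measure at most $(1+1/A)N(b)$, and the energy outside it is at most $(1+A)N(b)$. Hence $(1+1/A)N(b)\ge(1-o(1))\pi^{-1}\log B$ for each $A$. Their theorem is used nowhere else.

### 2.2 *Arrangement of the singular set*

Let $A_k$ consist of $k$ points of $[2^{-k},2^{1-k}]$. Let $\delta_k\downarrow0$ sufficiently fast, put $l_k=1/(k\log(1/\delta_k))$, and set

$$E=\{0\}\cup\bigcup_k\big(A_k+(\delta_k\mathbb Z\cap[0,l_k])\big).$$

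For $\delta_k^2\le\delta<\delta_{k-1}^2$, only the $k$-th block contributes more than $o(1/\log(1/\delta))$ to $|E_\delta|$. Its neighborhood lies in $k$ intervals of length $l_k+2\delta$, and one finds $m(E)=1$ whatever the sets $A_k$.

If each $A_k$ is an arithmetic progression, then $\mathcal A(E_{\delta_k})\ge(kl_k)^3/4$, and full efficiency is impossible. If instead the unordered pairs from each $A_k$ have distinct sums, the $k$-th block has additive energy $O(k^2(l_k+2\delta)^3)$. Then (1.4) holds and full efficiency is possible.

Equal spacing is thus unfavorable here, as it is for fixed kernel shapes in Cline's Section 2.2. Additive energy also governs the fractal uncertainty principle of Dyatlov and Zahl (2016).

### 2.3 *Limitations*

Our estimators are not kernel estimators, and we make no claim that they can be computed quickly. When $m(E)>0$, the exact constant is obtained only for known $E$ and $B$. For null sets violating the condition of Theorem 1.1(i), only part (ii) is proved. Finally, Cline's class allows unbounded densities and dense sets of singularities, which our results do not cover.

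## 3. Preliminary results

The first lemma is a form of the aggregating algorithm of Vovk (1990), averaged over time as in Juditsky *et al.* (2008); see also Bellec (2017). We prove it because the constant $2B$ is essential.

LEMMA 3.1. *Let $(g_a)$ be a countable family in $L^2$ with $0\le g_a\le B$, and let $\sum_ae^{-L_a}\le1$. There is an estimator such that, for every square integrable density,*

$$\operatorname{MISE}(f_n)\le\inf_a\{\|g_a-f\|^2+2BL_a/n\}.$$

PROOF. Put $D_t(g)=\|g\|^2-2g(X_t)$, and let $Z_t=\sum_a\exp\{-L_a-\sum_{i\le t}D_i(g_a)/2B\}$. Let $p_t(a)$ be probabilities proportional to the terms of $Z_{t-1}$ multiplied by $e^{-\|g_a\|^2/2B}$. Set $\bar g_t=(\sum_ap_t(a)g_a^2)^{1/2}$. The function $e^{\sqrt y/B}$ is concave on $[0,B^2]$, so Jensen's inequality, applied to numerator and denominator, gives

$$\frac{Z_t}{Z_{t-1}}=\frac{\sum_ap_t(a)e^{g_a(X_t)/B}}{\sum_ap_t(a)e^{\|g_a\|^2/2B}}\le e^{-D_t(\bar g_t)/2B}.$$

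Since $Z_0\le1$, it follows that $\sum_tD_t(\bar g_t)\le\sum_tD_t(g_a)+2BL_a$. Now $\bar g_t$ depends only on $X_1,\dots,X_{t-1}$, so $\mathbb ED_t(\bar g_t)=\mathbb E\|\bar g_t-f\|^2-\|f\|^2$. Take $f_n=n^{-1}\sum_t\bar g_t$. □

As in Barron and Cover (1991), the numbers $L_a$ will be description lengths. A *description* is a finite sequence of choices, in which the alternatives may depend on earlier choices. Selecting one of $M$ alternatives has length $\log M$, and naming an integer $j\ge0$ has length $(j+1)\log2$. The total lengths $L$ then satisfy $\sum e^{-L}\le1$.

Put $\Phi(z)=|z|^2/(1+|z|^2)$ and $\Psi(z)=|z|^2-\Phi(z)$. Define

$$Q(u)=\int\Psi(\hat u),\qquad Q_T(u)=\int_{-T}^T\Psi(\hat u),\qquad N_T(u)=\|u\|^2-Q_T(u).$$

Thus $N(u)=\|u\|^2-Q(u)$. Because $\Phi^{1/2}$ is a concave increasing function of $|z|$, both $N^{1/2}$ and $N_T^{1/2}$ satisfy the triangle inequality. Differentiation in $|z|$ shows that

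$$|\Psi(z)-\Psi(z')|\le\big||z|^2-|z'|^2\big|, \tag{3.1}$$

$$|\Psi(z)-\Psi(z')|\le2|z-z'|\,(|z|^2+|z'|^2). \tag{3.2}$$

In the next two lemmas, $0<\varepsilon\le1/200$, $\ell$ is sufficiently large in terms of $\varepsilon$, and

$$S\subset[-\ell,\ell],\qquad 0<|S|\le1,\qquad 2\le T\le e^\ell. \tag{3.3}$$

These data, and a number $R\ge1$, are known to the reader of a description. Constants $C$ are absolute, and constants $C_\varepsilon$ depend only on $\varepsilon$.

Let $\nu$ give mass $\ell^{-2}$ to each point of the grid $\ell^{-2}\mathbb Z$, and let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$. Write $[\xi]$ for the grid point nearest $\xi$, and $G=\{[\xi]:|\xi|\le T\}$. Then $\log\#G\le\log T+C\log\ell\le2\ell$. For $v\in L^2(S)$, Parseval's relation and the bound $\|\hat v'\|\le2\pi\ell\|v\|$ give

$$\|\hat v\|_\nu=\|v\|,\qquad \int|\hat v(\xi)-\hat v([\xi])|^2d\xi\le C\ell^{-2}\|v\|^2. \tag{3.4}$$

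By (3.1), passing between $d\xi$ and $d\nu$ in an integral of $\Psi(\hat v)$ therefore costs at most $C\|v\|^2/\ell$.

A *packet* is a multiple of $e_\omega(x)=1_S(x)e^{-2\pi i\omega x}$, where $\omega\in G$. Note that $\|e_\omega\|\le1$ and $\langle v,e_\omega\rangle=\hat v(\omega)$. We use a version of the matching pursuit of Mallat and Zhang (1993). *Pursuit with step $\sigma$ on $G'\subset G$* proceeds as follows. While $|\hat v(\omega)|>2\sigma$ for some $\omega\in G'$, subtract from $v$ a packet $ce_\omega$ with $c\in\{\pm\sigma,\pm i\sigma\}$ and $\operatorname{Re}\bar c\,\hat v(\omega)\ge\sigma^2$. Each subtraction lowers $\|v\|^2$ by at least $\sigma^2$.

The next lemma removes a pilot approximation. Its proof is an energy increment argument in the manner of Frieze and Kannan (1999).

LEMMA 3.2. *Let $u,u_0\in L^2(S)$, with $N_T(u)\le R$ and $\|u-u_0\|^2\le R$. There is $g\in L^2(S)$, with a description given $u_0$ of length at most $C_\varepsilon R\log\ell$, such that $w=u-g$ satisfies*

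$$\|w\|^2\le R,\qquad N_T(w)\le N_T(u)+C\varepsilon R .$$

PROOF. Start with $g=u_0$. We modify $g$ so as to decrease $\|w\|$, so at every stage $N_T(g)\le4R$. Let $\Omega=\{|\xi|\le T:|\hat g(\xi)|>\varepsilon\}$, and let $g^\flat$ have transform $\hat g1_{\Omega^c}$. Then $|\Omega|\le8R/\varepsilon^2$ and $\|g^\flat\|^2\le8R$. There are two moves.

If $|\langle w,g^\flat\rangle|>\varepsilon R$, add to $g$ the appropriate one of the four functions $i^j(\varepsilon/16)1_Sg^\flat$. This lowers $\|w\|^2$ by at least $\varepsilon^2R/20$.

If $\int_\Omega|\hat w|^2>\varepsilon R$, let $G'$ be the set of grid points whose cells have at least a fraction $1/\ell$ in $\Omega$. Then $\#G'\le\ell^3|\Omega|$. Apply pursuit with step $\sigma=\varepsilon^2$ on $G'$ to $w$, leaving $w'$ after $r\le R/\sigma^2$ steps, and add the packets to $g$. They form a multiset which can be named with length $C_\varepsilon R\log\ell$. Moreover,

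$$\int_\Omega|\hat w'([\xi])|^2d\xi\le4\sigma^2|\Omega|+R/\ell\le32\varepsilon^2R+R/\ell ,$$

so (3.4) gives $\|w-w'\|^2\ge\varepsilon R/4$. The decrease $\Delta=\|w\|^2-\|w'\|^2$ satisfies

$$\Delta=\|w-w'\|^2+2\operatorname{Re}\langle w',w-w'\rangle\ge\varepsilon R/4-4\sigma^2r\ge\varepsilon R/4-4\Delta .$$

Thus $\Delta\ge\varepsilon R/20$.

After at most $20/\varepsilon^2$ moves, neither is available. Then $\int_{\Omega^c}|\hat u|^2\ge\|w\|^2-3\varepsilon R$. On $[-T,T]\setminus\Omega$ we have $|\hat u-\hat w|\le\varepsilon$, so by (3.2) the integral of $\Psi(\hat u)$ over this set is at most $Q_T(w)+C\varepsilon R$. The difference of these two integrals is at most $N_T(u)$, which proves the lemma. □

The following decomposition is the main step. Its use of a small sample to confine many objects to a short list is borrowed from the container method of Kleitman and Winston (1982).

LEMMA 3.3. *Let $w\in L^2(S)$ with $\|w\|^2\le R$. There is a finite decomposition $w=W_0+\sum_{i\in\mathcal I}W_i+v$ in $L^2(S)$ such that, for every $\mathcal X\subset\mathcal I$,*

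(a) *$W_0+\sum_{i\in\mathcal X}W_i$ has a description of length at most $\#\mathcal X\log T+C_\varepsilon R\log\ell$;*

(b) $\|v+\sum_{i\in\mathcal I\setminus\mathcal X}W_i\|^2\le\|v\|^2+\sum_{i\in\mathcal I\setminus\mathcal X}\|W_i\|^2+C\varepsilon R$;

(c) $\|v\|^2+\sum_{i\in\mathcal I}N(W_i)\le N_T(w)+C\varepsilon R$.

PROOF. *Step 1: packets.* Run pursuit on $G$ with successive steps $\sigma_t=\varepsilon^{t+1}$, $t=1,2,\dots$, and suppose stage $t$ uses $r_t$ packets. Since $\sum\sigma_t^2r_t\le R$, some $t\le\lceil1/\varepsilon\rceil$ has $\sigma_t^2r_t\le\varepsilon R$. Stopping there gives $w=\sum_{j=1}^rc_je_{\omega_j}+v$, where $r\le C_\varepsilon R\le\ell R$ and $\|v\|^2\le R$. The $c_j$ take at most $C_\varepsilon$ values, all of modulus at most one, and

$$\max_G|\hat v|\le2\varepsilon^2,\qquad \max_G|\hat v|\sum_j|c_j|\le4\varepsilon R. \tag{3.5}$$

*Step 2: clusters.* Let $k=\hat1_S$, regarded as a function on the grid, so that $\hat e_\omega=k(\cdot-\omega)$. We have $\|k\|_\nu\le1$, and convolution with $k$ is a contraction of $L^2(\nu)$. Put

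$$\theta=\ell^{-25},\qquad\Gamma=\{0\}\cup\{|k|>\theta\},\qquad k_1=k1_\Gamma,\qquad k_2=k-k_1 .$$

Then $\Gamma$ is symmetric and $\#\Gamma\le\ell^C$. Join packets $j$ and $j'$ when $\omega_j+\Gamma$ meets $\omega_{j'}+\Gamma$, and call the connected components *clusters*.

Given the frequency of one of its packets, a cluster of $s$ packets has a description of length $C_\varepsilon s\log\ell$. One names $s$, one of at most $4^s$ rooted spanning trees, the frequency differences along its edges, and the coefficients. Naming the first frequency adds $\log\#G$. Call a cluster *small* if $s\le\ell$. Any other cluster can be described outright with length $C_\varepsilon\log\ell$ per packet.

Each grid point lies in at most $\ell$ of the sets $\omega_j+\Gamma$ belonging to small clusters. Hence, for any numbers $b_j$ indexed by the packets of small clusters,

$$\Big\|\sum b_je_{\omega_j}\Big\|^2\le\ell^3\sum|b_j|^2,\qquad\Big\|\sum b_jk_1(\cdot-\omega_j)\Big\|_\nu^2\le\ell\sum|b_j|^2.$$

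Subtracting, and then using duality with $k_2(-\xi)=\overline{k_2(\xi)}$, we obtain

$$\Big\|\sum b_jk_2(\cdot-\omega_j)\Big\|_\nu^2\le\ell^4\sum|b_j|^2,\qquad\sum_j|k_2*z(\omega_j)|^2\le\ell^4\|z\|_\nu^2. \tag{3.6}$$

*Step 3: absorbing the clusters that interact.* Let $I$ initially be the set of packets in small clusters, and let $W_0$ be the sum of all other packets. We shall move clusters from $I$ into $W_0$. Throughout, $\|W_0\|^2\le\ell^5R$, by the first bound of Step 2.

Call a function $z$ on $G$ *admissible* if $\int|z|\,d\nu\le\ell^5R$ and $\|z\|_\nu^2\le\ell^5R$. The *test functions* are

$$a_0(\omega)=\|\hat W_01_{\omega+\Gamma}\|_\nu\qquad\text{and}\qquad a_z(\omega)=|k_2*z(\omega)|,\quad z\ge0\text{ admissible}.$$

Each test function $a$ satisfies $\sum_{j\in I}a(\omega_j)^2\le\ell^9R$. Suppose one of them violates

$$\sum_{j\in I}a(\omega_j)\le2R/\ell^2. \tag{3.7}$$

By the Cauchy–Schwarz inequality, $Y=\{j\in I:a(\omega_j)\ge\ell^{-3}\}$ then has $\#Y\ge R\ell^{-13}$. We claim that there is a set $V$ of at most $\ell^CR$ grid points which contains $\omega_j$ for at least $\#Y/100$ indices $j\in Y$, and which has a description, given $W_0$, of length $C\,\#Y$.

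For $a_0$, take $V=\{a_0\ge\ell^{-3}\}$. This is small enough because $\sum_\omega a_0(\omega)^2=\#\Gamma\,\|W_0\|^2$.

For $a_z$, draw a Poisson process $(\xi_t)$ on $G$ with intensity $\theta\ell^3z\,d\nu$, and put

$$U(\omega)=\sum_tk_2(\omega-\xi_t),\qquad V=\{|U|\ge\theta/2\}.$$

For $j\in Y$, the mean $\mu$ of $U(\omega_j)$ satisfies $|\mu|\ge\theta$. Let $\varsigma^2$ be its variance. The summands are bounded by $\theta$, so its fourth central moment is at most $3\varsigma^4+\theta^2\varsigma^2$. Hence $\mathbb E|U(\omega_j)|^4\le24(|\mu|^2+\varsigma^2)^2$, and the Paley–Zygmund inequality gives $P(\omega_j\in V)>1/50$. It follows that $V$ captures a hundredth of $Y$ with probability at least $1/100$.

The expected number of Poisson points is at most $\ell^{-17}R$. Also,

$$\mathbb E\|U\|_\nu^2\le(\theta\ell^3)^2\|k_2*z\|_\nu^2+\theta\ell^3\!\int z\,d\nu\le\ell^CR ,$$

because convolution with $k_2$ has norm at most $1+\int|k_1|\,d\nu$. Thus $\mathbb E\#V\le\ell^CR$. By Markov's inequality, some outcome captures a hundredth of $Y$ while neither count exceeds 300 times its bound. Listing its Poisson points describes $V$, with length at most $C\ell^{-16}R\le\#Y$. This proves the claim.

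Now move into $W_0$ every cluster of $I$ having a frequency in $V$. Their number $p$ is at least $\#Y/(100\ell)\ge R\ell^{-15}$. One frequency from each can be named, as a $p$-element subset of $V$, with length $Cp\log\ell$. By Step 2, the whole move therefore has length $C_\varepsilon\log\ell$ per packet moved.

Repeat until (3.7) holds for every test function. The final $W_0$ has a description of length $C_\varepsilon R\log\ell$. Let $W_i$, $i\in\mathcal I$, be the sums of the packets in the remaining clusters. Then (a) holds.

*Step 4: near orthogonality.* For $X\subset I$ a union of clusters, let $W_X$ be the sum of its packets. On the grid write $\hat W_X=H_X+F_X$, the two terms coming from $k_1$ and $k_2$. For single clusters, the functions $H_i$ have disjoint supports and $|H_i-\hat W_i|\le\theta\ell$. Splitting into four nonnegative parts, (3.7) gives

$$\sum_{j\in I}|k_2*z(\omega_j)|\le8R/\ell^2\quad\text{for every admissible complex }z. \tag{3.8}$$

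The function $z=\ell^2\sum_{j\in X}c_j1_{\{\omega_j\}}$ is admissible, and $k_2*z=F_X$. Since $\|W_X\|^2=\sum_{j\in X}\bar c_j\hat W_X(\omega_j)$, it follows that $\|W_X\|^2$ differs by at most $CR/\ell$ from the sum of $\|W_i\|^2$ over the clusters in $X$. With (3.5), this proves (b).

Also $|\hat W_0(\omega_j)|\le\ell a_0(\omega_j)$, so $|\langle W_0,W_I\rangle|\le2R/\ell$. Using (3.5) again,

$$\|w\|^2\ge\|v\|^2+\|W_0\|^2+\sum_i\|W_i\|^2-C\varepsilon R. \tag{3.9}$$

It remains to bound $Q_T(w)$. Let $Z=\{\xi\in G:|\hat w(\xi)|>\varepsilon\}$, so that $\nu(Z)\le R/\varepsilon^2$. The integral of $\Psi(\hat w)$ over $G\setminus Z$ is at most $\varepsilon^2R$. By (3.6), $z=F_I1_Z$ is admissible, and (3.8) yields

$$\int_Z|F_I|^2d\nu=\sum_{j\in I}\bar c_j\,k_2*z(\omega_j)\le8R/\ell^2 .$$

By (3.5), $\int_Z|\hat v|^2d\nu\le4\varepsilon^2R$. Two applications of (3.1) now give

$$\int_Z\Psi(\hat w)\,d\nu\le\int\big\{\Psi(H_I)+|\hat W_0|^2+2|\hat W_0||H_I|\big\}d\nu+C\varepsilon R .$$

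Here $\int|\hat W_0||H_I|\,d\nu\le\sum_{j\in I}a_0(\omega_j)\le2R/\ell^2$. Disjointness and (3.2) give

$$\int\Psi(H_I)\,d\nu\le\sum_i\int\Psi(\hat W_i)\,d\nu+4\theta\ell^4R .$$

Finally, $\sum_i\|W_i\|^2\le CR$ by (3.9), so we may return to Lebesgue measure by (3.4). The result is

$$Q_T(w)\le\|W_0\|^2+\sum_iQ(W_i)+C\varepsilon R .$$

Subtracting this from (3.9) proves (c). □

LEMMA 3.4. *For each $\varepsilon>0$ there is $\kappa>0$ with the following property. Assume (3.3), with $\ell\ge1/\kappa$, and let $0<\beta\le\kappa/\log\ell$. For all $u,u_0\in L^2(S)$, there is $g\in L^2(S)$ with a description given $u_0$, of length $L(g)$, such that*

$$\lambda(S,\beta\log T)\,\{\|u-g\|^2+\beta L(g)\}\le(1+\varepsilon)N_T(u)+\varepsilon\|u-u_0\|^2+\varepsilon .$$

PROOF. Name the least power $R$ of two that is at least $\max(1,N_T(u),\|u-u_0\|^2)$. Apply Lemma 3.2, and then apply Lemma 3.3 to the remainder $w$. Put $\tau=\beta\log T$ and $\mathcal X=\{i:\|W_i\|^2>\tau\}$. Let $g$ be the sum of the two functions described. By (a) and (b),

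$$\|u-g\|^2+\beta L(g)\le\|v\|^2+\sum_i\min(\|W_i\|^2,\tau)+(C\varepsilon+C_\varepsilon\kappa)R .$$

Multiply by $\lambda(S,\tau)$ and use (1.2), (c) and Lemma 3.2. The product is at most $N_T(u)+(C\varepsilon+C_\varepsilon\kappa)R$. It suffices to begin with a small multiple of $\varepsilon$ and then take $\kappa$ small. □

The last lemma supplies smooth near-minimizers for the lower bound.

LEMMA 3.5. *Suppose $|E|=0$ and $\lambda_*(E,B)<\lambda'<1$. Along some sequence $\delta\downarrow0$, with $\tau=B\log(1/\delta)$, there are smooth functions $b$ supported in $E_{2\delta}$ such that*

$$\|b\|^2=\tau,\qquad N(b)\le\lambda'\tau,\qquad\|b\|_\infty\le\tau^3,\qquad\|b^{(j)}\|_\infty\le C_j\tau^3\delta^{-j}.$$

PROOF. Fix $c$ with $1-\lambda'<c<1-\lambda_*$. Choose functions $v\in L^2(E_\delta)$, with $\|v\|^2=\tau$, along which $Q(v)/\tau\to1-\lambda_*$. Deleting the part where $|v|>\tau^2$ changes $\hat v$ by at most $1/\tau$, and so changes $Q(v)$ by at most 4. We may thus assume $|v|\le\tau^2$, $\|v\|^2\le\tau$ and $Q(v)\ge c\tau$.

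Choose a smooth $\chi$ supported in $(-1,1)$ with $|\hat\chi|\le1$ and $c\int|\hat\chi|^4>(1-\lambda')\int|\hat\chi|^2$. For example, take $\hat\chi=1_{[-A,A]}*|\hat\varphi|^2$, where $A$ is large and $\varphi$ is a smooth function of unit norm supported in $(-1/2,1/2)$. Define $v_a$ by $\hat v_a(\xi)=\hat v(\xi+a)\hat\chi(\delta\xi)$. It is supported in $E_{2\delta}$.

Since $\Psi(tz)\ge|t|^4\Psi(z)$ for $|t|\le1$, we have $\int Q(v_a)\,da>(1-\lambda')\int\|v_a\|^2da$. Hence some $a$ has $Q(v_a)>(1-\lambda')\|v_a\|^2$. As $Q(v_a)\le|E_{2\delta}|\,\|v_a\|^4$, this forces $1\le\|v_a\|^2\le\tau$ for small $\delta$. Take $b=\sqrt\tau\,v_a/\|v_a\|$. □

## 4. Principal results

We prove the two upper bounds together, then the lower bound, and then the corollary.

PROOF OF THEOREM 1.1(i) AND THEOREM 1.2. For Theorem 1.1, assume $\lambda_*>0$ and take $K=1$. We construct an estimator for each $B$, $K$ and large integer $q$. We analyze it at a fixed $f\in\mathscr S(E,B)$, with $q$ so large that $E\subset(-q,q)$ and $2sq\ge1$. Put $M_n=N(\sqrt{Kn}\,f)$.

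*Frequency bands.* Let $\vartheta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $\pi/2$ on $[2,\infty)$. For an integer $0\le a<\lfloor q^{-2}\log_2n\rfloor$, put $T_l=2^an^{l/q^2}$. For $q<l\le q^3$, let $P_l$ be the Fourier multiplier with symbol

$$\chi_l(\xi)=\sin\vartheta(\xi/T_{l-1})\,\cos\vartheta(\xi/T_l).$$

It is supported in $[T_{l-1},T_l']$, where $T_l'=n^{(l+1)/q^2}$. The squares $\chi_l^2$ telescope, and

$$f=f^{\rm low}+2\operatorname{Re}\sum_lP_l^2f+f^{\rm high}.$$

Here $f^{\rm low}$ has transform $\cos^2\vartheta(|\xi|/T_q)\hat f(\xi)$. By Definition 1(ii), $\|f^{\rm high}\|^2=O(1/n)$.

Put $u_l=\sqrt{Kn}\,P_lf$. At most two symbols are nonzero at any point, and two occur only in the zones $[T_l,2T_l]$. These zones do not overlap for different $a$. Hence some $a$ satisfies

$$2\sum_lN(u_l)\le(1+o(1))M_n. \tag{4.1}$$

*Localization.* Put $\delta_l=n^{-(l-2)/q^2}$, so that $T_{l-1}\delta_l\ge n^{1/q^2}$. We claim that

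$$\|u_l1_{\mathbb R\setminus E_{\delta_l}}\|\to0. \tag{4.2}$$

Take a smooth cutoff $\zeta$ equal to one on $E_{\delta_l/4}$, supported in $E_{\delta_l/2}$, with $|\zeta^{(j)}|\le C_j\delta_l^{-j}$. Definition 1(i) gives $\|P_l((1-\zeta)f)\|=O((T_{l-1}\delta_l)^{-j})$ for every $j$. Integration by parts shows that the kernel of $P_l$ has $L^1$ norm $O((T_{l-1}\delta_l)^{-j})$ on $\{|x|\ge\delta_l/2\}$, again for every $j$. This controls $P_l(\zeta f)$ off $E_{\delta_l}$ and proves (4.2).

For Theorem 1.1, set $S_l=E_{\delta_l}$. For Theorem 1.2, divide the line into cells of length $\delta=\delta_{q+1}$, and let every $S_l$ be the union $S$ of the cells meeting $E_\delta$. This set can be named among the unions of cells in $[-q,q]$ with length $O(n^{1/q})$. It satisfies $|S|\le(2q\,m(E)+o(1))/\log n$.

Let $\Lambda_n=\min_l\lambda(S_l,KB\log T_l')$. The monotonicity of $\tau\lambda(S,\tau)$ in the first case, and (1.3) in the second, show that $\liminf\Lambda_n\ge\Lambda$, where respectively

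$$\Lambda=\frac{q-1}{q+2}\,\lambda_*\qquad\text{and}\qquad\Lambda=\frac1{1+4q^2KB\,m(E)}. \tag{4.3}$$

Put $\eta=\max(|S_l|,1/\log n)$. Apply Lemma 3.4 to the dilates $\eta u(\eta x)$, with $\varepsilon=q^{-4}$, $\ell=2q\log n$ and $\beta=\eta KB$. Its hypotheses hold for large $n$, because $\eta\log\log n\to0$. By (1.3), for any $u,u_0\in L^2(S_l)$ it provides $g_l\in L^2(S_l)$ with

$$\Lambda_n\{\|u-g_l\|^2+KB\,L(g_l)\}\le(1+q^{-4})N_{T_l'}(u)+q^{-4}\|u-u_0\|^2+\log n. \tag{4.4}$$

*The estimator.* Define $f_n$ recursively, starting from zero for small $n$. From the first $n_1=\lfloor n/q\rfloor$ observations compute $f_{n_1}$ and the pilots $u_{0,l}=\sqrt{Kn}\,1_{S_l}P_lf_{n_1}$. Also compute $f_n^{\rm low}$, by substituting their empirical characteristic function for $\hat f$ in $f^{\rm low}$. Its mean squared error is at most $4T_q/n_1=O(n^{2/q-1})$.

The candidates are zero and the functions

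$$f_n^{\rm low}+2(Kn)^{-1/2}\operatorname{Re}\sum_lP_lg_l ,$$

truncated to $[0,B]$. They are indexed by $a$ and by descriptions of the $g_l$ given the pilots. For Theorem 1.2, they are also indexed by all unions $S$ of cells to which Lemma 3.4 applies as above. Each candidate is a measurable function of the first $n_1$ observations. Let $f_n$ be the estimator of Lemma 3.1, computed from the remaining observations.

Write $y_n=Kn\operatorname{MISE}(f_n)$, which is finite because zero is a candidate. Since the symbols have positive support and $\sum\chi_l^2\le1$,

$$\Big\|2\operatorname{Re}\sum_lP_l(u_l-g_l)\Big\|^2\le2\sum_l\|u_l-g_l\|^2 .$$

Choose $a$ as in (4.1), and choose $g_l$ by (4.4) with $u=1_{S_l}u_l$ and $u_0=u_{0,l}$. Lemma 3.1 gives

$$y_n\le\frac{2q}{q-1}\,\mathbb E\sum_l\{\|u_l-g_l\|^2+KB\,L(g_l)\}+O(n^{2/q}).$$

By (4.2), $N_{T_l'}(1_{S_l}u_l)^{1/2}\le N(u_l)^{1/2}+o(1)$. Moreover,

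$$2\,\mathbb E\sum_l\|1_{S_l}u_l-u_{0,l}\|^2\le Kn\operatorname{MISE}(f_{n_1})\le2q\,y_{n_1}.$$

Together with (4.1), (4.2) and (4.4), these bounds give

$$y_n\le\frac{q}{(q-1)\Lambda_n}\big\{(1+q^{-4}+o(1))M_n+2q^{-3}y_{n_1}\big\}+O(n^{2/q}).$$

By (4.3), $q^{-3}/\Lambda\to0$ as $q\to\infty$. For large $q$, the coefficient of $y_{n_1}$ is therefore eventually less than $1/2$. Divide by the nondecreasing sequence $M_n+n^{3/q}$. The quotients are bounded, by induction, and taking upper limits gives

$$\limsup_{n\to\infty}\frac{y_n}{M_n+n^{3/q}}\le\frac{1+\varepsilon_q}{\Lambda},\qquad\varepsilon_q\to0\text{ as }q\to\infty. \tag{4.5}$$

*Removing the parameters.* Enumerate the estimators by $q$ for Theorem 1.1, and by the integer triples $(q,K,B)$ for Theorem 1.2. Compute them from the first $n-\lceil n/\log n\rceil$ observations and truncate them to $[0,\log n]$. Combine them by Lemma 3.1 on the remaining observations, giving the $j$-th the length $j$. Relative to any fixed one of them, this adds only $O(n^{-1}\log^2n)$ to the MISE.

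The combined estimator thus satisfies (4.5) for all large $q$. Given $\gamma$, take $q>3/\gamma$ and use (1.1). A fixed $q$ gives the first assertion of Theorem 1.2. Letting $q\to\infty$ in (4.3) and (4.5) gives the second assertion and Theorem 1.1(i). □

PROOF OF THEOREM 1.1(ii). Fix $\lambda'\in(\lambda_*,\lambda)$, and take $\varepsilon\in(0,1/20)$ so small that $\lambda''=\lambda'/(1-10\varepsilon)<\lambda$. Let $d\ge1$ be the prescribed number of derivatives. Since $|E|=0$, there is a smooth, compactly supported density $f_0\le(1-\varepsilon)B$ with equality on a neighborhood of $E$.

*One scale.* Take $\delta,\tau,b$ from Lemma 3.5, and multiply $b$ by $(1-10\varepsilon)^{1/2}$. Then $\|b\|^2=\tau':=(1-10\varepsilon)\tau$ and $N(b)\le\lambda''\tau'$. Put

$$T=\tau^4/\delta,\qquad n=\lceil T^{2d+4}\rceil,\qquad p=\lfloor T^\varepsilon\rfloor,\qquad D=2p\tau'.$$

For $\omega\in[T,2T]$, let $w_\omega=2\operatorname{Re}(\zeta_\omega be^{2\pi i\omega x})$, with $|\zeta_\omega|=1$ chosen so that $\int w_\omega=0$. The bound on $b'$ gives $\int_{|\xi|\ge T}|\hat b|^2=O(\tau^{-2})$. Since $\Phi(z+z')\le\Phi(z)+\Phi(z')+2|zz'|$, it follows that $N(w_\omega)\le2\lambda''\tau'+o(1)$.

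The transforms of $|b|^2$ and of $b^2$ each exceed $1/p$ in modulus only on a set of measure at most $\tau^7p^2$. Choosing frequencies one at a time, we therefore obtain $p$ disjoint blocks, each of $\lceil T^{1-4\varepsilon}\rceil$ frequencies, such that

$$\big|\|w_\omega\|^2-2\tau'\big|\le2/p,\qquad|\langle w_\omega,w_{\omega'}\rangle|\le4/p\quad(\omega\ne\omega'). \tag{4.6}$$

Choose $\omega_i$ uniformly from block $i$, and choose random signs $\sigma_i$, all independently. Set

$$h=n^{-1/2}\sum_{i=1}^p\sigma_iw_{\omega_i}.$$

For every outcome, $n\|h\|^2=(1+o(1))D$ and $\|h^{(j)}\|_\infty\le C_jT^{j-d-1}$.

*All scales.* Take independent functions $h_l$ of this kind at scales $\delta_1>\delta_2>\cdots$, and let $f=f_0+\sum_lh_l$. Choose the scales to decrease so fast that $T_l\ge2^l$, that $f_0$ is constant on $E_{2\delta_1}$, and that for every outcome

$$\sum_l\|h_l\|_\infty\le\varepsilon B,\qquad n_l\Big\|\sum_{j>l}h_j\Big\|^2\le1,\qquad N\Big(\sqrt{n_l}\Big(f_0+\sum_{j<l}h_j\Big)\Big)\le p_l .$$

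The last requirement can be met because $N(\sqrt nv)=O(n^\gamma)$ for every $\gamma>0$ when $v$ is smooth with compact support.

Then $f\le B$ is a compactly supported density with $d$ continuous derivatives. Off $E_\delta$, only the terms with $2\delta_l>\delta$ are present, and for these $T_l<2\tau_l^4/\delta$. Hence, off $E_\delta$,

$$|f^{(j)}|\le C_j+C_j\sum_lT_l^{-1}(2\tau_l^4/\delta)^j=O(\delta^{-j}).$$

Thus $f\in\mathscr S(E,B)$ for every outcome.

*The optimal kernel.* Fix $l$, condition on the other scales, and drop the index. Put $f_-=f-h$, so that $N(\sqrt nf_-)\le2p+2$. The function $\Phi$ is concave and subadditive in $|z|^2$. Averaging over the signs and using (1.1),

$$\mathbb E\,nJ_n\le N(\sqrt nf_-)+\sum_i\mathbb EN(w_{\omega_i})\le(\lambda''+o(1))D. \tag{4.7}$$

*An arbitrary estimator.* Suppose all the parameters except $\omega_i$ are revealed. Let $f_*$ be $f$ with the $i$-th wave removed, so that $f_*\ge(1-2\varepsilon)B$ on $E_{2\delta}$. Under frequency $\omega$, the log likelihood ratio of the sample relative to $f_*$ has variance $O(\log T)$ and mean

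$$\frac{1+o(1)}2\int\frac{w_\omega^2}{f_*}\le(1-8\varepsilon+o(1))\log T .$$

It exceeds $(1-7\varepsilon)\log T$ with probability $o(1)$, uniformly in the parameters. By a change of measure, any randomized guess of $\omega_i$ is correct with probability at most $o(1)+T^{1-7\varepsilon}/T^{1-4\varepsilon}=o(1)$.

Let $h'$ be an independent draw from the conditional law of $h$ given the sample and $f_-$, with frequencies $\omega_i'$. Then $P(\omega_i'=\omega_i)=o(1)$, uniformly in $i$. By (4.6),

$$n|\langle h,h'\rangle|\le(2\tau'+2/p)\,\#\{i:\omega_i'=\omega_i\}+4p ,$$

and so $n^2\mathbb E\langle h,h'\rangle^2=o(D^2)$.

Let $u$ be a unit vector of which $f_n-f_-$ is a multiple. Then

$$\|f_n-f\|^2\ge\|h\|^2-\langle h,u\rangle^2. \tag{4.8}$$

Given the sample and $f_-$, the mean of $\langle h,u\rangle^2$ is at most the Hilbert–Schmidt norm of the conditional mean of $h\otimes h$. The square of this norm is the conditional mean of $\langle h,h'\rangle^2$. Hence $n\,\mathbb E\langle h,u\rangle^2=o(D)$.

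Restore the index, and write $\mathbb E_f$ for expectation over the sample at a fixed $f$. The nonnegative variables

$$Y_l(f)=n_l\{\mathbb E_f\langle h_l,u_l\rangle^2+J_{n_l}/\lambda\}/D_l$$

have mean at most $\lambda''/\lambda+o(1)$, by the last bound and (4.7). By Fatou's lemma, some outcome $f$ has $\liminf Y_l(f)<1$. For this $f$, (4.8) gives a constant $c>0$ and infinitely many $n=n_l$ with

$$n\{\operatorname{MISE}(f_n)-J_n/\lambda\}\ge cD_l\ge n^{\varepsilon/(2d+4)} .\qquad\square$$

PROOF OF COROLLARY 1.1. The first assertion follows from (1.3). By Theorem 1.1, it remains to show that $\lambda_*=1$ is equivalent to (1.4). Put $S=E_\delta$ and $\tau=B\log(1/\delta)$, and choose $\mu$ with $\tau|S|\le\mu$ for small $\delta$. Recall that $1-\lambda(S,\tau)$ is the supremum of $Q(b)/\tau$ over $b\in L^2(S)$ with $\|b\|^2=\tau$. For such $b$ we have $|\hat b|^2\le\mu$, and so

$$(1+\mu)^{-1}\|\hat b\|_4^4\le Q(b)\le\|\hat b\|_4^4 .$$

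The choice $b=(\tau/|S|)^{1/2}1_S$ gives

$$1-\lambda(S,\tau)\ge\frac{\tau^3\mathcal A(S)}{\mu^2(1+\mu)} .$$

Conversely, write $b=b_1+b_2$, where $b_1$ is the part on which $|b|\le A\tau$. Then $\|\hat b_1\|_4^4=\|b_1*b_1\|^2\le A^4\tau^4\mathcal A(S)$. Also $\|b_2\|_1\le1/A$, so $\|\hat b_2\|_4^4\le\tau/A^2$. Therefore

$$1-\lambda(S,\tau)\le8\{A^4\tau^3\mathcal A(S)+A^{-2}\}$$

for every $A>0$. The two bounds prove the equivalence. □
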